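\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}

\title{\bfseries Unequal Group Sizes in Max-Norm Tests for Compositional Data:
Failure and Approximate Validity of the Tukey--Kramer Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent multi-sample test for microbiome compositions maximizes centered log-ratio mean differences over taxa and over pairs of groups, with the Tukey--Kramer weights for unequal group sizes. For a single normal response, Hayter proved that equal group sizes make this statistic stochastically largest. We ask whether the same holds for correlated taxa, assuming Gaussian log-abundances with a common covariance matrix. It does not. For every number $K\ge3$ of groups and every unbalanced design, we construct a covariance matrix and a threshold at which the null acceptance probability is an arbitrarily small fraction of its balanced value. The level in this example is close to one. In the other direction, we prove bounds that hold for every dimension, covariance matrix, design and norm. A critical value of level $\alpha$ for the balanced design has level at most $\alpha+\alpha^2$ once $\alpha$ is below a constant depending only on $K$, and it always has level at most $C\alpha\sqrt{\log K}$. With three groups, a nominal level of $5\%$ never becomes more than $5.07\%$.
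\end{abstract}

\noindent\textbf{Keywords:} Compositional data; Gaussian isoperimetry; least favourable design; multiple comparisons; Tukey--Kramer procedure.

\section{Introduction}\label{s:intro}

Microbiome studies often compare several groups of unequal size through the relative abundances of many taxa. Following \citet{aitchison}, such data are commonly analysed on the centered log-ratio (CLR) scale. \citet{cao} gave a two-sample max-norm test on this scale. \citet{ebc} treated $K$ samples by also maximizing over pairs of groups, and calibrated the resulting statistic by the empirical bootstrap. A related statistic for general high-dimensional data was studied by \citet{lin}.

In the statistic of \citet{ebc}, the difference between groups $k$ and $l$ is divided by $(1/n_k+1/n_l)^{1/2}$. This is the scaling of \citet{tukey} and \citet{kramer}, who proposed using it together with the critical value of the balanced design. \citet{hayter} proved that their procedure is conservative at every level for a single normal response. By multiplication, his inequality extends to the maximum over independent responses. For Hotelling's statistic, the analogous inequality was proved for three groups by \citet{smf} and for four by \citet{sn}; see \citet{review} for a survey.

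These results do not cover the CLR statistic. Its coordinates sum to zero, so they cannot be independent, and the assumptions of \citet{ebc} allow very strong correlation between taxa. It is therefore natural to ask whether the balanced design is least favourable \emph{whatever the dependence between taxa}. We show that this amounts to asking whether Hayter's inequality holds for every norm. We are not aware of earlier work on either form of the question.

In this article we show that the answer is no, for every $K\ge3$ and every unbalanced design. The reason is arithmetic: three standardized contrasts satisfy a linear relation with coefficients $\pm1$ only when the three groups have the same size, and a slightly rippled Euclidean ball detects this relation. The failure we exhibit occurs at a level close to one. We then bound the possible failure at small levels, uniformly over dimensions, covariances and designs. If the balanced design has level $\alpha$, standard inequalities bound the level of any other design by $\alpha+O_K(\alpha^{4/3})$ and by $K\alpha/2$ (Remark~\ref{r:standard}). We improve the first bound to $\alpha+\alpha^2$, for $\alpha$ below a constant depending only on $K$, and the second to $C\alpha\sqrt{\log K}$. All results are for Gaussian log-abundances with a common covariance matrix.

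Section~\ref{s:why} explains the practical meaning of the question. Section~\ref{s:test} defines the test, Section~\ref{s:assum} gives the assumptions, and Section~\ref{s:thr} states the results. Section~\ref{s:disc} discusses what remains open. The proofs are in Section~\ref{s:app}.

\section{Why This Matters: Planned and Realized Group Sizes}\label{s:why}

A multi-arm study is usually planned with equal arms and completed with unequal ones. If the balanced design were least favourable, a critical value computed at the planning stage from the covariance of the taxa would stay valid for any realized group sizes. The same would hold for the simultaneous confidence intervals covering all taxa and all pairs of groups. For one response, this is what allows a single table of the studentized range to serve every one-way layout. Our results describe how much of this guarantee survives for a whole microbial community.

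\section{The Multi-Sample Max-Norm Test}\label{s:test}

For $k=1,\dots,K$ and $i=1,\dots,n_k$, let $V_i^{(k)}\in\R^p$ be the unobserved log-abundances of $p$ taxa. The observed composition $X_i^{(k)}$ is $\exp(V_i^{(k)})$ normalized to have sum one. With $G_p=I_p-p^{-1}1_p1_p^T$, its CLR transform is $Z_i^{(k)}=G_p\log X_i^{(k)}=G_pV_i^{(k)}$. Writing $\bar Z^{(k)}$ for the group means, the statistic of \citet{ebc} is
\[
T_{n,K}=\max_{1\le k<l\le K}\ \max_{1\le j\le p}\
\frac{|\bar Z^{(k)}_j-\bar Z^{(l)}_j|}{(1/n_k+1/n_l)^{1/2}} .
\]
We call $n=(n_1,\dots,n_K)$ the \emph{design}, and put
\[
N=\sum_k n_k,\qquad \lambda_{k,l}=\Big(\frac{n_l}{n_k+n_l}\Big)^{1/2},\qquad
M=\binom K2,\qquad \Delta=\binom K3 .
\]
Imbalance is measured by
\[
r(n)=\frac{\max_k n_k}{\min_k n_k},\qquad \delta(n)=\min\{1,\log r(n)\}.
\]
The design is \emph{balanced} if $r(n)=1$.

\section{Assumptions for the Theoretical Results}\label{s:assum}

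We assume throughout that $K\ge3$ and that the following conditions hold.
\begin{enumerate}
\item[(C.1)] The vectors $V_i^{(k)}$ are independent, and $V_i^{(k)}\sim N(\mu^{(k)},\Sigma)$.
\item[(C.2)] The null hypothesis $G_p\mu^{(1)}=\dots=G_p\mu^{(K)}$ is true.
\end{enumerate}
Condition (C.1) is the multivariate form of Hayter's model. It puts no restriction on $p$ or $\Sigma$, but it requires the groups to share $\Sigma$. The resulting law of $T_{n,K}$ is also the Gaussian approximation that \citet{ebc} use for non-normal data with a common covariance.

Let $\xi_1,\dots,\xi_K$ be independent standard normal vectors in $\R^d$, and define
\[
Y_{kl}=\lambda_{k,l}\,\xi_k-\lambda_{l,k}\,\xi_l\qquad(k<l).
\]
Each $Y_{kl}$ is standard normal. Under (C.1) and (C.2), $T_{n,K}$ has the law of $\max_{k<l}\|Y_{kl}\|$, with $d=p$ and the \emph{CLR seminorm} $\|y\|=\|G_p\Sigma^{1/2}y\|_\infty$. For any seminorm on $\R^d$, any $t>0$ and any $n\in(0,\infty)^K$, set
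\[
\alpha_n=P\Big(\max_{k<l}\|Y_{kl}\|>t\Big),\qquad \beta=P(\|\xi_1\|>t).
\]
We write $\alpha$ for the value of $\alpha_n$ at a balanced design, with the same seminorm and the same $t$. Thus $\beta\le\alpha\le M\beta$. The \emph{Tukey--Kramer inequality} is the statement $\alpha_n\le\alpha$.

\section{Theoretical Results and Their Practical Significance}\label{s:thr}

\begin{theorem}[Failure of the Tukey--Kramer inequality]\label{t:fail}
Let $K\ge3$, $1<r_1\le r_2<\infty$ and $\varepsilon>0$. There exist $p$, a positive definite $p\times p$ matrix $\Sigma$ and a threshold $t>0$ such that, for the CLR seminorm,
\[
1-\alpha_n<\varepsilon\,(1-\alpha)\qquad\text{for every design with } r_1\le r(n)\le r_2 .
\]
Both $\Sigma$ and $G_p\Sigma G_p$ have constant diagonal, and the off-diagonal entries in each row of $\Sigma$ have negative sum.
\end{theorem}

\begin{remark}
One matrix serves all the designs in the stated range. It satisfies the covariance assumption (A.2) of \citet{ebc}, and dividing each CLR coordinate by its standard deviation does not remove the failure. The proof also shows that the inequality fails for norms that are invariant under permutations and sign changes and lie within any prescribed factor greater than one of a Euclidean norm. In these examples the dimension is very large and $1-\alpha$ is very small. They do not affect the validity of the bootstrap test, which is calibrated with the actual group sizes.
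\end{remark}

For the next result, let $v\ge0$ be the covariance between the indicators of $\{\|Y_{12}\|>t\}$ and $\{\|Y_{13}\|>t\}$ in the balanced design.

\begin{theorem}[Validity up to second order]\label{t:second}
The following hold for every dimension, seminorm, threshold and design.
\begin{enumerate}
\item[(a)] If $K=3$, then $\alpha_n\le\alpha+(1-\sqrt{1-\alpha})^2$.
\item[(b)] For each $K\ge3$ there are constants $\alpha_0,c_0>0$, depending only on $K$, such that $\alpha\le\alpha_0$ implies
\[
\alpha_n\le\alpha+\alpha^2-c_0\,\delta(n)^2\,v .
\]
\item[(c)] For each $K\ge3$ there is $c_0'>0$, depending only on $K$, such that for a CLR seminorm with $p$ taxa, $\alpha\le c_0'\,\delta(n)^4p^{-3}$ implies $\alpha_n\le\alpha$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Any number of groups]\label{t:many}
There is a universal constant $C$ such that
\[
\alpha_n\le C\alpha\sqrt{\log K}
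\]
for every $K\ge3$ and every dimension, seminorm, threshold and design.
\end{theorem}

\begin{remark}\label{r:standard}
The standard tools, listed as (F.1)--(F.5) in Appendix A, give the following directly. Bonferroni's inequalities and hypercontractivity yield $\alpha_n\le M\beta\le\alpha+O_K(\alpha^{4/3})$. The Gaussian correlation inequality yields $1-\alpha_n\ge(1-\beta)^M$, and the Brascamp--Lieb inequality yields $1-\alpha\le(1-\beta)^{K-1}$. Hence $1-\alpha_n\ge(1-\alpha)^{K/2}$ and $\alpha_n\le K\alpha/2$. This also shows that, for fixed $K$, a small $\varepsilon$ in Theorem~\ref{t:fail} forces $\alpha$ to be close to one.
\end{remark}

\noindent\textbf{Implications for multi-arm studies.}
With three groups and $\alpha=0.05$, Theorem~\ref{t:second}(a) gives $\alpha_n<0.0507$. Under (C.1), simultaneous $95\%$ intervals built from the balanced critical value therefore have coverage above $94.93\%$. This holds for any number of taxa, any dependence between them and any group sizes. For $K\ge4$ our constants are not explicit, and we do not claim that $\alpha_0$ is as large as $0.05$.

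\section{Conclusion and Discussion}\label{s:disc}

Hayter's theorem does not extend to the max-norm of correlated CLR coordinates. In particular, a Tukey--Kramer inequality valid at all levels cannot be deduced from convexity and symmetry of the acceptance region alone. For fixed $K$ and small $\alpha$, however, the balanced design is least favourable up to an error of $\alpha^2$, for every norm.

We have not decided whether the exact inequality holds for all norms at a fixed level such as $0.05$. Any improvement of the order $\alpha^2$ must make more use of convexity than we do. Indeed, when $r(n)<e$, our proof of Theorem~\ref{t:second}(b) applies to any symmetric rejection set $A$ in place of $\{\|y\|>t\}$, and for such sets the order is attained. To see this, take $d=1$, $n=(17,17,8)$, $0<b<1/3$, and let $A$ consist of the $y$ for which $\omega y$ is within $b/2$ of $\frac12+\mathbb Z$. As $\omega\to\infty$, the vector $\omega(Y_{12},Y_{23},Y_{13})$ modulo one becomes uniform on the subtorus $4x_1+5x_2=5x_3$. For the balanced design the subtorus is $x_1+x_2=x_3$. The coordinates are pairwise independent on both, but only the first contains $(\frac12,\frac12,\frac12)$. Hence $\alpha\to3b-3b^2$, while the limit of $\alpha_n-\alpha$ is at least a constant times $b^2$.

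We also do not know whether the factor $\sqrt{\log K}$ in Theorem~\ref{t:many} can be removed. Our proof bounds the Bonferroni sum $M\beta$, and for that quantity the factor is needed. Take $d=1$ and $t=\sqrt2\,a$, where $P(\xi_1>a)=\epsilon/K$ and $\epsilon$ is small and fixed. Then $\alpha\le2\epsilon$, whereas $M\beta\asymp\epsilon^2\sqrt{\log K}$ as $K\to\infty$.

\section{Appendix}\label{s:app}

\subsection*{Appendix A: proofs of the main theorems}

We first fix notation and state the results that we use. The lemmas are proved in Appendix B.

Write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure on $\R^d$, and $\Phi$ for the standard normal distribution function. Let $A=\{y:\|y\|>t\}$, so that $A=-A$ and $\gamma(A)=\beta<1$. Theorems~\ref{t:second} and~\ref{t:many} are trivial if $\beta=0$, so we assume $\beta>0$. For $0<\lambda<1$, define
\[
h_\lambda(z)=P\big(\lambda z+\sqrt{1-\lambda^2}\,\xi_1\in A\big).
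\]
Expectations of these functions are taken under $\gamma$. The Hermite expansion of the even function $1_A$ gives
\begin{equation}\label{e:herm}
E(h_\lambda h_{\lambda'})=g(\lambda\lambda'),\qquad
g(\rho)=\beta^2+\sum_{i\ge1}a_i\rho^{2i},\qquad a_i\ge0,\quad\sum_{i\ge1}a_i\le\beta .
\end{equation}
In particular, $v=g(1/2)-\beta^2$.

A pair $e=\{k,l\}$ is called an \emph{edge}. A pair of edges $\{k,l\},\{k,m\}$ with $l\ne m$ is called a \emph{wedge}, and its \emph{correlation} is $\lambda_{k,l}\lambda_{k,m}$. There are $3\Delta$ wedges. For $k<l$, let $u_{kl}\in\R^K$ be the unit vector with entries $\lambda_{k,l}$ at $k$ and $-\lambda_{l,k}$ at $l$, and let $w_{kl}=(n_k+n_l)/N$. The \emph{rejection graph} on $\{1,\dots,K\}$ consists of the edges $e$ with $Y_e\in A$. It is nonempty with probability $\alpha_n$. Given $\xi_k$, the edges $\{k,l\}$ appear in it independently, with probabilities $h_{\lambda_{k,l}}(\xi_k)$. Thus a wedge of correlation $\rho$ appears with probability $g(\rho)$.

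We use the following published results.
\begin{enumerate}
\item[(F.1)] \emph{Gaussian isoperimetry} \citep{borell}. The $r$-neighbourhood of a Borel set $S$ has $\gamma$-measure at least $\Phi(\Phi^{-1}(\gamma(S))+r)$.
\item[(F.2)] \emph{Geometric Brascamp--Lieb inequality} \citep{ball,barthe}. Suppose that $\sum_e b_eu_eu_e^T$ is an orthogonal projection, for some set of edges and weights $b_e>0$. Then, for every Borel set $S\subset\R^d$, the probability that all these $Y_e$ lie in $S$ is at most $\gamma(S)^{\sum_e b_e}$.
\item[(F.3)] \emph{Monotone form of the Gaussian correlation inequality} (\citealp{royen}; see also the proof in \citealp{lm}). For closed symmetric convex sets $S$ and $S'$, the probability $P(\xi_1\in S,\ \lambda\xi_1+\sqrt{1-\lambda^2}\,\xi_2\in S')$ is nondecreasing in $\lambda\in[0,1]$.
\item[(F.4)] \emph{Hypercontractivity} \citep{nelson}. We have $g(1/2)\le\beta^{4/3}$.
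\item[(F.5)] \emph{Analyticity} \citep[Chapter III]{stein}. For $1<q<\infty$, the Ornstein--Uhlenbeck semigroup on $L^q(\gamma)$ extends to a bounded analytic semigroup on a sector, with angle and bound depending only on $q$. By Cauchy's estimates, $\|\partial_\lambda^jh_\lambda\|_{L^q(\gamma)}\le C(j,q)$ for $1/2\le\lambda\le7/8$, whatever $d$ and $A$ are.
\end{enumerate}

\begin{lemma}\label{l:geom}
(a) The matrix $\sum_ew_eu_eu_e^T$ is the orthogonal projection onto the hyperplane $H_n=(\sqrt{n_1},\dots,\sqrt{n_K})^\perp$. All $u_e$ lie in $H_n$, and $\sum_ew_e=K-1$.

(b) There is $c_1\in(0,1]$, depending only on $K$, such that the average squared correlation of the wedges is at least $\{1+c_1\delta(n)^2\}/4$.
\end{lemma}

Let $\sN_\tau$ be the centered Gaussian law on $H_n$ with variance $\tau$ in every direction, and put
\[
\Gamma(x)=\sum_e\cos(\omega\,u_e\cdot x),\qquad x\in H_n .
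\]

\begin{lemma}\label{l:cos}
Let $1/2\le\tau\le1$, $\omega\ge1$ and $r(n)\le r_2$. The following hold under $\sN_\tau$, up to additive errors $O(e^{-c\omega^2})$ whose constants depend only on $K,r_1,r_2$.
\begin{enumerate}
\item[(a)] $E\Gamma=0$ and $E\Gamma^2=M/2$.
\item[(b)] If $n$ is balanced, then $E\Gamma^3=3\Delta/2$, and $\operatorname{Cov}(|x|^2,\Gamma^j)=0$ for $j=1,2,3$.
\item[(c)] If $r(n)\ge r_1$, then $E\Gamma^3\le3(\Delta-1)/2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:embed}
Let $\|\cdot\|$ be a norm on $\R^d$, let $Y\sim\gamma$ and let $\kappa>0$. There are $\ell>0$ and a centered vector $V\in\R^p$, jointly Gaussian with $Y$, such that
\[
P\Big(\big|\,\|G_pV\|_\infty-\ell-\|Y\|\,\big|>\kappa\Big)\le\kappa
\]
and $\Sigma=\operatorname{Cov}(V)$ has the matrix properties listed in Theorem~\ref{t:fail}.
\end{lemma}

\begin{lemma}\label{l:triple}
(a) The function $\Phi^{-1}(h_\lambda)$ is Lipschitz with constant $\lambda/\sqrt{1-\lambda^2}$.

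(b) For every $\bar\lambda<1$ there are $\theta\in(0,1)$ and $\beta_0>0$, depending only on $\bar\lambda$, such that
\[
E(h_{\lambda_1}h_{\lambda_2}h_{\lambda_3})\le2\beta^\theta g(\lambda_1\lambda_2)
\qquad\text{if }\beta\le\beta_0\text{ and }\bar\lambda\ge\lambda_1\ge\lambda_2\ge\lambda_3>0 .
\]
\end{lemma}

\begin{lemma}\label{l:star}
Let $W=\sum_k(\deg k-1)_+$, with degrees taken in the rejection graph. Write $E_n$ and $E_{\rm bal}$ for expectations under the design $n$ and under a balanced design. For $\beta$ below a constant depending only on $K$,
\[
E_nW\ge E_{\rm bal}W+c_0\,\delta(n)^2v-o(\beta^2).
\]
Here $c_0>0$ and the term $o(\beta^2)$, as $\beta\to0$, depend only on $K$.
\end{lemma}

\medskip
\noindent\textit{Proof of Theorem~\ref{t:fail}.}
Let $\omega$ be large and put $\eta=\omega^{-3}$. All implied constants depend only on $K,r_1,r_2$. For $y\in\R^d$, put
\[
s(y)=\frac1d\sum_{i=1}^dy_i^2,\qquad q(y)=\frac1d\sum_{i=1}^d\cos(\omega y_i),
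\]
and define
\[
\cB=\big\{y:\ s(y)\le1,\quad s(y)-\omega^{-2}q(y)\le1-\omega^{-2}\eta\big\}.
\]
The function $y^2-\omega^{-2}\cos(\omega y)$ has second derivative $2+\cos(\omega y)>0$. Hence $\cB$ is a symmetric convex body. It lies between the balls $\{s\le1-2\omega^{-2}\}$ and $\{s\le1\}$.

Let $F_n=P(\sqrt2\,Y_e\in\cB\text{ for all }e)$. We may write $\sqrt2\,Y_e=(u_e\cdot x_i)_{i\le d}$, where $x_1,\dots,x_d$ are independent with law $\sN_2$. Put
\[
I=(K-1)\big(\tfrac12\log2-\tfrac14\big).
\]

\emph{Upper bound for unbalanced designs.} Let $r_1\le r(n)\le r_2$. The weights $w_e$ are then bounded below, so $w_e/4\ge2\eta\omega^2$ for large $\omega$. On $\cB$ we have $1-s\ge0$ and $q-\eta\ge-\omega^2(1-s)$. Therefore
\[
1_{\cB}\le\exp\Big[d\Big\{\frac{w_e}4(1-s)+2\eta(q-\eta)\Big\}\Big].
\]
Apply this to $\sqrt2\,Y_e$ and multiply over $e$. By Lemma~\ref{l:geom}(a), $\sum_ew_e\{1-(u_e\cdot x)^2\}=K-1-|x|^2$. Since $d\sN_2/d\sN_1=2^{-(K-1)/2}e^{|x|^2/4}$, we obtain
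\[
d^{-1}\log F_n\le-I-2M\eta^2+\log E_{\sN_1}e^{2\eta\Gamma}.
\]
As $|\Gamma|\le M$, Taylor's formula and Lemma~\ref{l:cos}(a,c) bound the last term by $M\eta^2+2(\Delta-1)\eta^3+O(\eta^4)$. Thus, for every $d$,
\begin{equation}\label{e:up}
d^{-1}\log F_n\le-I-M\eta^2+2(\Delta-1)\eta^3+O(\eta^4).
\end{equation}

\emph{Lower bound for the balanced design.} We use Cram\'er's change of measure. Set
\[
\tau=1-\eta^{7/2},\qquad b=2\eta-2(K-2)\eta^2,
\]
and let $\sR$ be the probability measure proportional to $e^{b\Gamma}\sN_\tau$. Lemma~\ref{l:cos}(a,b) and Taylor's formula give
\begin{align*}
\log E_{\sN_\tau}e^{b\Gamma}&=Mb^2/4+\Delta b^3/4+O(\eta^4),\\
E_\sR\Gamma&=Mb/2+3\Delta b^2/4+O(\eta^3)=M\eta+O(\eta^3),\\
E_\sR|x|^2&=(K-1)\tau+O(\eta^4).
\end{align*}
The second line uses $3\Delta=M(K-2)$. The law $\sR$ is invariant under permutations of the groups. Hence, by Lemma~\ref{l:geom}(a), every edge satisfies
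\[
E_\sR(u_e\cdot x)^2=1-\eta^{7/2}+O(\eta^4),\qquad
E_\sR\cos(\omega u_e\cdot x)=\eta+O(\eta^3).
\]
Since $\omega^{-2}\eta^3=\eta^{11/3}=o(\eta^{7/2})$, these means satisfy both inequalities defining $\cB$ strictly when $\omega$ is large. By the law of large numbers, the event defining $F_{\rm bal}$ has $\sR^{\otimes d}$-probability tending to one as $d\to\infty$.

The relative entropy of $\sR$ with respect to $\sN_2$ is
\begin{align*}
E_\sR\log\frac{d\sR}{d\sN_2}
&=bE_\sR\Gamma-\log E_{\sN_\tau}e^{b\Gamma}+E_\sR\log\frac{d\sN_\tau}{d\sN_2}\\
&=Mb^2/4+\Delta b^3/2+I+O(\eta^{7/2})\\
&=I+M\eta^2-2\Delta\eta^3+O(\eta^{7/2}).
\end{align*}
Under $\sR^{\otimes d}$, the average of $\log(d\sR/d\sN_2)(x_i)$ converges in probability to this number. Changing measure therefore gives
\begin{equation}\label{e:low}
\liminf_{d\to\infty}d^{-1}\log F_{\rm bal}\ge-I-M\eta^2+2\Delta\eta^3-O(\eta^{7/2}).
\end{equation}
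Fix $\omega$ so large that the right side of \eqref{e:low} exceeds that of \eqref{e:up} by more than $\eta^3$. Then fix $d$ so large that $F_n<\frac\varepsilon2F_{\rm bal}$ for all designs with $r_1\le r(n)\le r_2$.

\emph{Passage to the CLR statistic.} Let $\|\cdot\|$ be the norm with unit ball $\cB/\sqrt2$. Take $V,\Sigma,\ell$ from Lemma~\ref{l:embed}, and set $t=\ell+1$. From $K$ independent copies of $(Y,V)$, form the contrasts $(Y_e,V_e)$ with the weights $\lambda_{k,l}$. Then $\max_e\|G_pV_e\|_\infty$ has the null law of $T_{n,K}$. Each $(Y_e,V_e)$ has the law of $(Y,V)$. Hence, for every design, balanced or not,
\[
|(1-\alpha_n)-F_n|\le M\big\{\kappa+P(|\,\|Y\|-1|\le\kappa)\big\}.
\]
The right side does not depend on $n$ and tends to zero with $\kappa$. Taking $\kappa$ small completes the proof. \qed

\medskip
\noindent\textit{Proof of Theorem~\ref{t:second}.}
Apply Lemma~\ref{l:geom}(a) to any three of the groups. By (F.2), a given triangle lies in the rejection graph with probability at most $\beta^2$.

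(a) By \eqref{e:herm}, $g(\rho)$ is an increasing convex function of $\rho^2$. Lemma~\ref{l:geom}(b) and Jensen's inequality show that the three wedge probabilities sum to at least $3g(1/2)$. Inclusion--exclusion gives
\[
\alpha_n\le3\beta-3g(1/2)+\beta^2,\qquad \alpha\ge3\beta-3g(1/2).
\]
So $\alpha_n\le\alpha+\beta^2$. Finally, (F.2) with $S=A^c$ gives $1-\alpha\le(1-\beta)^2$, that is, $\beta\le1-\sqrt{1-\alpha}$.

(b) We use the Euler characteristic of the rejection graph, in the spirit of \citet{nw}. Discard its isolated vertices. Suppose that the remaining graph has $m$ edges, $m_0$ vertices and $c$ components. Then $W=2m-m_0$, and the number of edges outside a spanning forest is $z=m-m_0+c$. Hence
\begin{equation}\label{e:euler}
1\{m\ge1\}=m-W+z-(c-1)_+ .
\end{equation}
Let $m_2$ be the number of pairs of vertex-disjoint edges in the graph, and $m_3$ the number of triangles. Clearly $(c-1)_+\le m_2$. Each edge outside the forest closes a cycle with forest edges. Either this cycle is a triangle, or it contains a forest edge disjoint from the given edge. The resulting triangle or pair contains only one edge outside the forest, so $z\le m_2+m_3$.

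Vertex-disjoint edges appear independently. Thus $E_nm_2=D\beta^2$ with $D=3\binom K4$, and $E_nm_3\le\Delta\beta^2$. Taking expectations in \eqref{e:euler},
\begin{equation}\label{e:two}
\alpha_n\le M\beta-E_nW+(D+\Delta)\beta^2,\qquad
\alpha\ge M\beta-E_{\rm bal}W-D\beta^2 .
\end{equation}
Lemma~\ref{l:star} now gives
\[
\alpha_n-\alpha\le\{2D+\Delta+o(1)\}\beta^2-c_0\delta(n)^2v .
\]
Since $W$ is at most the number of wedges in the graph, (F.4) gives $E_{\rm bal}W\le3\Delta\beta^{4/3}$. So \eqref{e:two} implies $\alpha\ge\{M-o(1)\}\beta$. Counting ordered pairs of edges gives $M^2=M+6\Delta+2D>2D+\Delta$. Hence $\{2D+\Delta+o(1)\}\beta^2\le\alpha^2$ when $\beta$ is below a constant depending only on $K$. As $\beta\le\alpha$, part (b) follows.

(c) For standard normal variables $\zeta,\zeta'$ with correlation $1/2$, we have $\log P(\zeta>x,\zeta'>x)\sim-2x^2/3$ as $x\to\infty$. Since $2/3<3/4$, there is a universal $c_2>0$ such that $P(\zeta>x,\zeta'>x)\ge c_2P(|\zeta|>x)^{3/2}$ for all $x\ge0$. Some coordinate of $G_p\Sigma^{1/2}\xi_1$ exceeds $t$ in absolute value with probability at least $\beta/p$. Therefore $v\ge c_2(\beta/p)^{3/2}-\beta^2$. For $\alpha\le\alpha_0$, part (b) and $\alpha\le M\beta$ give
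\[
\alpha_n-\alpha\le(M^2+c_0)\beta^2-c_0c_2\,\delta(n)^2(\beta/p)^{3/2}.
\]
This is nonpositive if $\beta\le\alpha\le c_0'\delta(n)^4p^{-3}$ and $c_0'$ is small enough. \qed

\medskip
\noindent\textit{Proof of Theorem~\ref{t:many}.}
All constants in this proof are universal. We may assume that $\alpha$ is below a small constant, since otherwise the claim is trivial. Because $\alpha_n\le M\beta$, it suffices to show that
\begin{equation}\label{e:bonf}
M\beta\le C\alpha\sqrt{\log K}.
\end{equation}
This concerns only the balanced design. Let $h=h_{1/\sqrt2}$, and define the symmetric sets
\[
S_0=\{h>1/(2K)\},\qquad S_1=\{h>1/K\}.
\]
The first two steps are a truncated second moment argument of the kind used for $U$-statistics by \citet{lz}.

First, split the groups into two sets of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. Condition on the vectors $\xi_k$ of the first set. If one of them lies in $S_0$, its vertex is joined to the second set with conditional probability at least $1-e^{-1/4}$. Hence $\alpha\ge c\min\{1,K\gamma(S_0)\}$. As $\alpha$ is small,
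\begin{equation}\label{e:S0}
\gamma(S_0)\le C\alpha/K .
\end{equation}

Second, let $\beta'=P(Y_{12}\in A,\ \xi_1\notin S_1,\ \xi_2\notin S_1)$. Let $m'$ count the edges $\{k,l\}$ of the rejection graph with $\xi_k,\xi_l\notin S_1$. Two given adjacent edges are both counted with probability at most $\beta'/K$. Thus $Em'=M\beta'$ and $E(m')^2\le3M\beta'+(M\beta')^2$. The Cauchy--Schwarz inequality gives $\alpha\ge M\beta'/(3+M\beta')$, and so
\begin{equation}\label{e:good}
M\beta'\le6\alpha .
\end{equation}

Third, write $\xi_1=(U+Y_{12})/\sqrt2$ and $\xi_2=(U-Y_{12})/\sqrt2$, where $U\sim\gamma$ is independent of $Y_{12}$. Condition on $Y_{12}=y$, and put $R_j=\sqrt2\,S_j-y$. By the symmetry of $S_j$,
\[
\xi_1\in S_j\iff U\in R_j,\qquad \xi_2\in S_j\iff-U\in R_j .
\]
Lemma~\ref{l:triple}(a) shows that $R_0$ contains the $r$-neighbourhood of $R_1$, where
\[
r=\Phi^{-1}(1/K)-\Phi^{-1}(1/(2K))\ge c/\sqrt{\log K}.
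\]
If $\gamma(R_1)\le\Phi(-r/2)$, then neither $\xi_1$ nor $\xi_2$ lies in $S_1$ with conditional probability at least $2\Phi(r/2)-1$. Otherwise (F.1) gives $\gamma(R_0)\ge\Phi(r/2)$, and then both lie in $S_0$ with conditional probability at least $2\Phi(r/2)-1$. Integrating over $y\in A$, we get
\[
\{2\Phi(r/2)-1\}\,\beta\le\beta'+P(\xi_1\in S_0,\ \xi_2\in S_0)=\beta'+\gamma(S_0)^2 .
\]
Together with \eqref{e:S0} and \eqref{e:good}, this proves \eqref{e:bonf}. \qed

\subsection*{Appendix B: proofs of the lemmas}

\noindent\textit{Proof of Lemma~\ref{l:geom}.}
(a) The vector $\sqrt{n_k+n_l}\,u_{kl}$ has entries $\sqrt{n_l}$ at $k$ and $-\sqrt{n_k}$ at $l$, so it lies in $H_n$. It follows that $\sum_ew_eu_eu_e^T$ has diagonal entries $1-n_k/N$ and off-diagonal entries $-\sqrt{n_kn_l}/N$. This is the stated projection, and its trace is $\sum_ew_e=K-1$.

(b) Fix $k<l<m$, and let $\rho_1,\rho_2,\rho_3$ be the correlations of the three wedges in this triangle. The unit vectors $u_{kl},u_{lm},-u_{km}$ are linearly dependent, and their inner products are $-\rho_1,-\rho_2,-\rho_3$. Their Gram determinant vanishes, so
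\[
\rho_1^2+\rho_2^2+\rho_3^2=1-2\rho_1\rho_2\rho_3 .
\]
The number $\rho_1\rho_2\rho_3$ is the product, over the three edges $\{i,j\}$ of the triangle, of
\[
\lambda_{i,j}\lambda_{j,i}=\frac1{2\cosh\{\frac12\log(n_i/n_j)\}} .
\]
Hence the sum of squares is at least $3/4$ for every triangle. For a triangle containing a smallest and a largest group, it is at least $1-1/\{4\cosh(\delta(n)/2)\}\ge3/4+c\,\delta(n)^2$. Summing over triangles proves (b). \qed

\medskip
\noindent\textit{Proof of Lemma~\ref{l:cos}.}
A product of $j$ cosines $\cos(\omega u_{e_i}\cdot x)$ is the average of $\cos(\omega a\cdot x)$ over the $2^j$ signed sums $a=\pm u_{e_1}\pm\dots\pm u_{e_j}$. For $a\in H_n$,
\[
E\cos(\omega a\cdot x)=e^{-\tau\omega^2|a|^2/2},\qquad
\operatorname{Cov}\{|x|^2,\cos(\omega a\cdot x)\}=-\tau^2\omega^2|a|^2e^{-\tau\omega^2|a|^2/2}.
\]
Up to scaling, the designs with $r(n)\le r_2$ form a compact set. A signed sum that vanishes for no design therefore contributes $O(e^{-c\omega^2})$ to both expressions.

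For $j=1$ no sum vanishes. For $j=2$ only the sums $\pm(u_e-u_e)$ vanish, and they contribute $M/2$. This proves (a).

Let $j=3$. If an edge is repeated, then $|a|\ge1$. If the edges are distinct and do not form a triangle, some vertex belongs to just one of them, and so $a\ne0$. For a triangle $k<l<m$, cancellation in every coordinate requires $a=\pm(u_{kl}+u_{lm}-u_{km})$. The possibly nonzero coordinates of $u_{kl}+u_{lm}-u_{km}$ are
\[
\lambda_{k,l}-\lambda_{k,m},\qquad\lambda_{l,m}-\lambda_{l,k},\qquad\lambda_{m,k}-\lambda_{m,l},
\]
and they all vanish exactly when $n_k=n_l=n_m$. Each triangle has six orderings, and two of its eight sign patterns are of this form. Thus
\[
E\Gamma^3=\frac32\sum_{k<l<m}e^{-\tau\omega^2|u_{kl}+u_{lm}-u_{km}|^2/2}+O(e^{-c\omega^2}).
\]
For a balanced design each term equals one. Also, a vanishing sum contributes nothing to the covariance. This proves (b). On the compact set of designs with $r_1\le r(n)\le r_2$, the largest of the lengths $|u_{kl}+u_{lm}-u_{km}|$ is bounded away from zero. So one term is $O(e^{-c\omega^2})$ and the others are at most one. This proves (c). \qed

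\medskip
\noindent\textit{Proof of Lemma~\ref{l:embed}.}
By taking a fine net of the dual unit ball, choose $b_1,\dots,b_J\in\R^d$ such that $\max_j|b_j\cdot Y|$ is within $\kappa/3$ of $\|Y\|$ with probability at least $1-\kappa/3$. Fix $\sigma>\max_j|b_j|$, and put
\[
s_j=(\sigma^2-|b_j|^2)^{1/2},\qquad p_j=\lceil\exp\{\ell^2/(2s_j^2)\}\rceil,\qquad p=2\sum_jp_j .
\]
Let $\zeta_{ji}$ be standard normal variables, independent of each other and of $Y$. Let $V^0\in\R^p$ have the coordinates
\[
\pm(b_j\cdot Y+s_j\zeta_{ji}),\qquad j\le J,\quad i\le p_j,
\]
with both signs included. All coordinates have variance $\sigma^2$, and $G_pV^0=V^0$.

The maximum of $m$ independent standard normal variables is $\sqrt{2\log m}+o_P(1)$. Hence, as $\ell\to\infty$, both $s_j\max_i\zeta_{ji}$ and $-s_j\min_i\zeta_{ji}$ equal $\ell+o_P(1)$. Consequently
\[
\|V^0\|_\infty=\ell+\max_j|b_j\cdot Y|+o_P(1).
\]
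Fix $\ell$ large. Then let $V=V^0+\epsilon\zeta'$, where $\zeta'$ is an independent standard normal vector and $\epsilon>0$ is small. This gives the probability bound.

The matrix $\Sigma=\operatorname{Cov}(V^0)+\epsilon^2I_p$ is positive definite, has constant diagonal $\sigma^2+\epsilon^2$, and satisfies $\Sigma1_p=\epsilon^21_p$. So its off-diagonal row sums are $-\sigma^2$, and $G_p\Sigma G_p=\Sigma-\epsilon^2p^{-1}1_p1_p^T$ has constant diagonal. \qed

\medskip
\noindent\textit{Proof of Lemma~\ref{l:triple}.}
(a) By the Neyman--Pearson lemma, $\Phi^{-1}(\gamma(S+a))\le\Phi^{-1}(\gamma(S))+|a|$ for every Borel set $S$ and every $a\in\R^d$. Apply this to $h_\lambda(z)=\gamma\{(A-\lambda z)/\sqrt{1-\lambda^2}\}$.

(b) Put
\[
L=\log(1/\beta),\qquad\Lambda=1+\frac{\bar\lambda}{\sqrt{1-\bar\lambda^2}},\qquad
\kappa=\frac1{4\Lambda^2},\qquad r=\kappa\sqrt L,
\]
and let $S=\{h_{\lambda_3}>\Phi(-r)\}$. Splitting the expectation according to $S$ gives
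\begin{equation}\label{e:split}
E(h_{\lambda_1}h_{\lambda_2}h_{\lambda_3})\le\beta^{\kappa^2/2}g(\lambda_1\lambda_2)+\gamma(S).
\end{equation}
We may assume $\gamma(S)=\Phi(-b)>0$. By Markov's inequality, $\gamma(S)\le\beta/\Phi(-r)\le\beta^{3/4}$ for small $\beta$, and hence $b\ge\sqrt L$. By (a), $h_{\lambda_3}\ge\Phi(-\Lambda r)$ on the $r$-neighbourhood of $S$. By (F.1), this neighbourhood has measure at least $\Phi(r-b)\ge e^{br-r^2/2}\Phi(-b)$. Therefore, for small $\beta$,
\[
g(\lambda_1\lambda_2)\ge g(\lambda_3^2)=Eh_{\lambda_3}^2
\ge\gamma(S)\exp\big[L\{\kappa-\kappa^2/2-\Lambda^2\kappa^2-o(1)\}\big]
\ge\gamma(S)\beta^{-\kappa/2}.
\]
Substituting in \eqref{e:split} proves (b) with $\theta=\kappa^2/2$. \qed

\medskip
\noindent\textit{Proof of Lemma~\ref{l:star}.}
Constants depend only on $K$, and $\beta$ is small in terms of $K$. Write $\delta=\delta(n)$ and $\lambda=(\lambda_{k,l})$. For an array $\mu=(\mu_{k,l})_{k\ne l}$ with entries in $(0,1)$, define
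\[
\cW(\mu)=\sum_kE\Big\{\sum_{l\ne k}h_{\mu_{k,l}}-1+\prod_{l\ne k}(1-h_{\mu_{k,l}})\Big\},
\qquad
\Psi(\mu)=\sum_{\text{wedges}}g(\mu_{k,l}\mu_{k,m}).
\]
The expression in braces is the mean of $(j-1)_+$, where $j$ is a sum of independent Bernoulli variables with means $h_{\mu_{k,l}}$. In particular, $E_nW=\cW(\lambda)$. The balanced value of $\Psi$ is $\Psi_0=3\Delta(\beta^2+v)$.

Define $\vartheta\in(0,1)$ by $\vartheta^4(1+c_1)=1+c_1/2$. Let $\bar\lambda=\max\{\vartheta,7/8\}$, and take $\theta$ from Lemma~\ref{l:triple}(b). Since $\binom j2-\binom j3\le(j-1)_+\le\binom j2$, that lemma gives
\begin{equation}\label{e:rem}
0\le\Psi(\mu)-\cW(\mu)\le C\beta^\theta\Psi(\mu)\qquad\text{if all }\mu_{k,l}\le\bar\lambda .
\end{equation}

\emph{The gain from wedges.} Let $\mu=\lambda$ if $\delta<1$, and $\mu=\vartheta\lambda$ if $\delta=1$. In both cases the entries of $\mu$ are at most $\bar\lambda$. We claim that $\cW(\lambda)\ge\cW(\mu)$. Each function $1-h_{\mu_{k,l}}$ is a Gaussian smoothing of the indicator of a symmetric convex set, so it is even and log-concave. Products of such functions have symmetric convex level sets. By (F.3), $\cW$ is therefore nondecreasing in each entry, which proves the claim. This is the only use of convexity, and it is not needed when $\delta<1$.

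By Lemma~\ref{l:geom}(b), the average of $(\mu_{k,l}\mu_{k,m})^2$ over wedges is at least $(1+c_1\delta^2/2)/4$. The function $g(\rho)-\beta^2$ is increasing and convex in $\rho^2$, and it vanishes at zero. Jensen's inequality gives
\begin{equation}\label{e:gain}
\Psi(\mu)\ge\Psi_0+2c_0\delta^2v,\qquad\text{where } c_0=3\Delta c_1/4 .
\end{equation}
We now compare $\delta$ with $\delta_0=\beta^{\theta/4}$.

\emph{Case $\delta\ge\delta_0$.} By \eqref{e:rem} and \eqref{e:gain},
\[
E_nW\ge(1-C\beta^\theta)(\Psi_0+2c_0\delta^2v)\ge\Psi_0+c_0\delta^2v-C\beta^{2+\theta}.
\]
The last step uses $\beta^\theta\le\beta^{\theta/2}\delta^2$. Since $E_{\rm bal}W\le\Psi_0$, the lemma follows in this case.

\emph{Case $0<\delta<\delta_0$.} Consider the designs $n(s)=(n_k^{s/\delta})_{k\le K}$ for $|s|\le1$. Then $n(0)$ is balanced and $n(\delta)=n$. Their weights $\lambda_{k,l}(s)$ lie in $[1/2,7/8]$ and have bounded derivatives of every order. Put
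\[
R(s)=\Psi(\lambda(s))-\cW(\lambda(s)).
\]
This is a sum of expectations of products of at most $K-1$ functions $h_{\lambda_{k,l}(s)}$. By (F.5) with $q=K-1$ and H\"older's inequality, $R$ is smooth and $|R^{(j)}|\le C(j,K)$. As a function of $(\log n_k)_k$, the difference $\Psi-\cW$ is symmetric and is unchanged when a constant is added to all arguments. Its gradient at a balanced design therefore vanishes, so $R'(0)=0$.

For $0\le s\le\delta_0$, every wedge has correlation at most $(1+\delta_0)/2$. In \eqref{e:herm}, each term with $i\le1/\delta_0$ is then at most $e^2$ times its balanced value. The remaining terms sum to at most $(3/4)^{1/\delta_0}\le\beta^2$. Hence $\Psi(\lambda(s))\le C\Psi_0$, and \eqref{e:rem} gives
\[
0\le R(s)\le C\beta^\theta\Psi_0\qquad(0\le s\le\delta_0).
\]
Let $J=\lceil12/\theta\rceil$, so that $\delta_0^J\le\beta^3$. On $[0,\delta_0]$, Taylor's formula gives
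\[
R(s)-R(0)=\sum_{j=2}^{J-1}b_j(s/\delta_0)^j+O(\beta^3).
\]
Since $\Psi_0\ge\beta^2$ and $\theta<1$, the polynomial is bounded by $C\beta^\theta\Psi_0$ on this interval. All norms on polynomials of degree less than $J$ are equivalent, so $|b_j|\le C\beta^\theta\Psi_0$. Consequently
\[
R(\delta)-R(0)\le C\beta^{\theta/2}\delta^2\Psi_0+C\beta^3 .
\]
Combining this with \eqref{e:gain}, we obtain
\begin{align*}
E_nW-E_{\rm bal}W&=\Psi(\lambda)-\Psi_0-\{R(\delta)-R(0)\}\\
&\ge2c_0\delta^2v-C\beta^{\theta/2}\delta^2(\beta^2+v)-C\beta^3
\ \ge\ c_0\delta^2v-o(\beta^2).
\end{align*}
The case $\delta=0$ is trivial. \qed

\end{document}
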